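# Sampling, Memory and the Ideal Free Distribution in Bee Populations of Any Size

Claude

*Autonomous unpublished manuscript*

Thuijsman, Peleg, Amitai & Shmida (1995) showed that bees using the ε-sampling strategy on two flower patches reach the Ideal Free Distribution, provided that they move one at a time and that their critical levels settle between moves. We remove both provisos, at the price of an error term of best possible order. Let $n$ bees share equally the nectar of the patches they visit, with any finite number of patches, sampling probabilities between $\epsilon/\nu$ and $\epsilon$, and arbitrary individual memory factors. Then the long-run average deviation from the Ideal Free Distribution is at most $C(1+n\epsilon)$ bees. The constant depends only on $\nu$ and on the smallest nectar share, and not on the population size or the lengths of the memories. Our constant is very large in general, but polynomial for two patches. We also bound the time needed to reach this accuracy, and we allow unequal consumption potentials.

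## 1. Introduction

Suppose that several flower patches produce nectar at constant rates, and that the visitors of a patch divide its nectar among themselves. If the numbers of visitors are proportional to the rates, all bees collect the same amount. This is the Ideal Free Distribution (IFD: Fretwell & Lucas, 1969). A bee knows neither the rates nor the whereabouts of its competitors, so one wants to know how the population can get there.

Thuijsman *et al.* (1995) proposed the *ε-sampling strategy*. A bee keeps a discounted average of its own payoffs, called its critical level. With probability $\epsilon$ it tries another patch, and it settles there if the payoff exceeds this level. Their Theorem 2.2 says that a population on two patches stabilizes in the IFD. It uses two assumptions about the course of the process, numbered (iii) and (iv) in their paper: two bees never move at once, and a sampling bee's critical level has adjusted to the current payoff at its home.

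For a fixed strategy these assumptions fail in a large population. About $n\epsilon$ bees sample at each stage, and they disturb each other's observations. A bee with a long memory compares its sample with payoffs from a distribution that no longer exists, so it may move to a worse patch or refuse a better one. The potential function of the original proof then ceases to be monotone.

We study the process without (iii) and (iv). In Section 2 we prove that, for identical consumers with comparable sampling probabilities, the time-averaged relative deviation from the IFD is $O(\epsilon+1/n)$. This holds for any fixed set of patches, uniformly in the memory factors, which may differ arbitrarily between bees. No relation between $\epsilon$, $n$ and memory is required. In Section 3 we obtain a polynomial constant for two patches, show that the order $\epsilon+1/n$ cannot be improved, and recover the exact IFD when sampling is rare. Related literature is discussed in Section 4.

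## 2. The ε-Sampling Strategy in a Crowd

There are $K\ge2$ patches. Patch $j$ supplies a fraction $x_j>0$ of all nectar, and we write $x=\min_jx_j$, so that $K\le1/x$. Bee $i\in\{1,\dots,n\}$ has a memory factor $\alpha_i\in[0,1)$, a sampling factor $\epsilon_i\in(0,1)$ and a consumption potential, or *weight*, $\mu_i>0$. The weights add up to 1.

DEFINITION 2.1. *At stage $t=1,2,\dots$ bee $i$ has a home $h_i(t)$ and a critical level $c_i(t)\ge0$. It tosses a coin that shows heads with probability $\epsilon_i$. On heads it visits a uniformly chosen other patch, and on tails it visits its home. All tosses and choices are independent. If it visits $a_i(t)$ and receives $\rho_i(t)$, its next home is $a_i(t)$ when $\rho_i(t)>c_i(t)$ and $h_i(t)$ otherwise, and*

$$c_i(t+1)=\alpha_ic_i(t)+(1-\alpha_i)\rho_i(t).\tag{1}$$

This is the strategy as Thuijsman *et al.* describe it in words. (Their two-step formula, read literally, would also treat the return from an unsuccessful sample as a new sample.) In the Markov chain they use for the Matching Law, a bee stays at home for one stage after each sample. The theorem below and its proof apply unchanged to that convention.

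We retain their two assumptions on the environment:

(i) The nectar of a patch is divided among its current visitors, samplers included, in proportion to their weights.

(ii) Nectar is not carried over to the next stage.

Let $m_j(t)$ be the total weight visiting patch $j$, and call

$$z_j(t)=m_j(t)/x_j-1$$

the *overload* of that patch. The IFD is $z=0$, and we measure deviations by $|z|=\max_j|z_j|$. Each bee's payoffs and critical level are expressed in units of what it would receive at the IFD, which affects none of its decisions. A visitor of $j$ then receives $1/(1+z_j)$, and

$$\sum_jx_jz_j=0,\qquad -1\le z_j\le 1/x-1,\qquad \sum_i\mu_i\rho_i\le1.\tag{2}$$

Suppose that all $\epsilon_i$ lie in $[\epsilon/\nu,\epsilon]$, where $\epsilon<1$. Put

$$\mu=\max_i\mu_i,\quad \eta=\epsilon+\mu,\quad L=\max_i\frac1{1-\alpha_i},\quad \tau=L+\frac1\epsilon,\quad \bar c=\sum_i\mu_ic_i(1).$$

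THEOREM 2.2. *For every $q\ge1$ there is a constant $C$, depending only on $x$, $\nu$ and $q$, such that the following hold for all $n$, $\epsilon$, weights, memory factors and initial states.*

(a) *With probability 1,*

$$\limsup_{T\to\infty}\Big(\frac1T\sum_{t=1}^T|z(t)|^q\Big)^{1/q}\le C\eta .$$

(b) *For all integers $t\ge1$ and $T\ge\tau$,*

$$\Big(\frac1T\sum_{u=t}^{t+T-1}E|z(u)|^q\Big)^{1/q}\le C\eta+C(1+\bar c)\,e^{-t/(C\tau)}.$$

For equal weights $\eta=\epsilon+1/n$, so the number of visitors of patch $j$ differs from $nx_j$ by at most $C(1+n\epsilon)$ on average. With the original initial condition $\bar c=0$, the second term in (b) is at most the first once $t\ge C\tau\ln n$.

The proof adds functions of the critical levels to a potential on the distributions. A move to a worse patch is possible only for a bee whose critical level is too low, and is therefore rising. This rise will pay for the move. We first construct the two kinds of function. Throughout, $y_+=\max(y,0)$.

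### A POTENTIAL THAT POOLS PATCHES

The separable choice $\psi_j=(v_j)_+^p$ satisfies inequality (4) below with $\Lambda=1$. We need a large $\Lambda$, and we obtain it by treating patches with nearly equal overloads as a single patch.

LEMMA 2.3. *Let $\Lambda\ge1$. There is $B=B(x,K,\Lambda)\ge1$ such that, for every integer $p\ge\Lambda B$, there is a locally Lipschitz function $\Psi$ on $\mathbb R^K$ with $0\le\Psi(v)\le B|v|^{p+1}$ and the following property. Wherever $\Psi$ is differentiable, the numbers $\psi_j=x_j^{-1}\partial\Psi/\partial v_j$ satisfy, for all $j$ and $h$,*

$$x(v_j)_+^p\le\psi_j\le B(v_j)_+^p,\tag{3}$$

$$\psi_j-\psi_h\le\frac p\Lambda\,(v_j)_+^{p-1}(v_j-v_h)_+ .\tag{4}$$

*Proof.* Define increasing sequences by $b_1=0$ and

$$d_k=\frac4x\Big(b_k+\ln\frac1x\Big),\qquad g_k=4\Lambda e^{b_k+d_k},\qquad b_{k+1}=b_k+2d_k+g_k .$$

Let $B=e^{b_K+d_K}$ and $r=p+1$. Then $r\ge d_K\ge b_K$. For a non-empty set $A$ of patches write $x_A=\sum_{j\in A}x_j$ and $v_A=\sum_{j\in A}x_jv_j/x_A$. Define

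$$\Psi(v)=\frac1r\max_{\mathcal P}\sum_{A\in\mathcal P}x_A\,e^{b_{|A|}}(v_A)_+^r ,$$

where $\mathcal P$ runs over the partitions of the set of patches. This function is locally Lipschitz and satisfies the stated bounds. Fix a point of differentiability and a maximizing partition. The gradient of $\Psi$ equals that of the maximizing sum, so

$$\psi_j=e^{b_{|A|}}(v_A)_+^p\qquad\text{for }j\in A\in\mathcal P .$$

*Splitting a block.* Let $j\in A$ and $|A|=k$. Making $j$ a block of its own cannot increase the sum. Hence

$$x(v_j)_+^r\le e^{b_k}(v_A)_+^r.\tag{5}$$

If $v_A\le0$, this gives $v_j\le0$, and (3) holds with $\psi_j=0$. Suppose $v_A>0$. By (5), every $l\in A$ has

$$v_l\le e^{xd_k/(4r)}v_A\le\big(1+xd_k/(2r)\big)v_A .$$

Since $\sum_{l\in A}x_l(v_l-v_A)=0$, it follows that $v_j\ge(1-d_k/(2r))v_A$. Therefore

$$e^{-d_k/r}v_A\le v_j\le e^{d_k/r}v_A,\qquad \psi_j\le e^{b_k+d_k}v_j^p.\tag{6}$$

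This proves the upper bound in (3). The lower bound is immediate if $v_j\le v_A$. Otherwise it follows on dividing (5) by $v_j$.

*Merging two blocks.* For (4) we may assume $\psi_j>\psi_h$. Then $j$ and $h$ lie in different blocks $A$ and $A'$, and $v_A,v_j>0$. If $v_{A'}\le0$, then $v_h\le0$, and (4) follows from (3) because $p\ge\Lambda B$.

So let $v_{A'}>0$, and put $k=\max(|A|,|A'|)<K$. Merging the blocks cannot increase the sum, whence

$$e^{b_{k+1}}\min(v_A,v_{A'})^r\le e^{b_k}\max(v_A,v_{A'})^r.$$

Thus the smaller mean is at most $e^{-(2d_k+g_k)/r}$ times the larger. If $v_A$ were the smaller, we would have $\psi_j\le e^{b_k-d_k}v_{A'}^p\le\psi_h$, since $p/r\ge1/2$. So $v_{A'}$ is the smaller, and (6), applied to both blocks, gives $v_h\le e^{-g_k/r}v_j$. As $g_k\le b_K\le r$, we get $v_j-v_h\ge g_kv_j/(2r)$. Consequently

$$p\,v_j^{p-1}(v_j-v_h)\ge\tfrac14g_kv_j^p=\Lambda e^{b_k+d_k}v_j^p\ge\Lambda\psi_j.\qquad\square$$

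### THE CRITICAL LEVELS

Put $\ell_i=\alpha_i/(1-\alpha_i)$. By (1), $\ell_i(c_i(t+1)-c_i(t))=\rho_i(t)-c_i(t+1)$. Hence every convex function $F$, with derivative or subgradient $F'$, satisfies

$$\ell_i\big[F(c_i(t+1))-F(c_i(t))\big]\le F'(c_i(t+1))\,\big(\rho_i(t)-c_i(t+1)\big).\tag{7}$$

The memory factor does not appear on the right. This is what makes our bounds uniform in memory.

We translate a critical level into an overload by

$$\zeta(c)=\min(1/c-1,\;1/x),\qquad\zeta(0)=1/x .$$

By (2), a bee with level $c$ accepts a sampled patch exactly when the overload there is below $\zeta(c)$. For an overload vector $z$ let $U=\max_jz_j$ and $D=-\min_jz_j$. Again by (2),

$$0\le D\le1,\qquad xU\le D,\qquad xD\le U,\qquad x|z|\le D.\tag{8}$$

Fix an integer $p\ge2$. Let $\gamma=1-1/p$ and $Q=D^p/(1-\gamma D)$, so that $D^p\le Q\le pD^p$. Define $\varphi$ and $\chi$ on $[0,\infty)$ by $\varphi(1)=\chi(1)=0$ and

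$$\varphi'(c)=-p\,\zeta(c)_+^{p-1}(1+\zeta(c))^2,\qquad \chi'(c)=p\,(-\zeta(c))_+^{p-1}.$$

Both are non-negative and convex. Moreover $\varphi$ is bounded and $\chi(c)\le pc$.

LEMMA 2.4. *Let $\rho=1/(1+z_a)$ be the payoff at a visited patch $a$, let $c\ge0$, and write $\zeta=\zeta(c)$. Then:*

(a) $\varphi'(c)(\rho-c)\le(z_a)_+^p\mathbf 1\{\zeta>0\}-p\,\zeta_+^{p-1}(\zeta-z_a)_+$.

(b) $\chi'(c)(\rho-c)\le\rho Q$. *If $z_a\ge0$ and $\zeta\le-\gamma D$, then $\chi'(c)(\rho-c)\le-pQ/4$.*

(c) $\varphi(\rho)+\chi(\rho)\le U^p+pD^p\rho$.

*Proof.* (a) We may assume $\zeta>0$. Since $c\le1/(1+\zeta)$,

$$(1+\zeta)^2(c-\rho)\le(z_a-\zeta)\frac{1+\zeta}{1+z_a}\le z_a-\zeta .\tag{9}$$

Multiply by $p\zeta^{p-1}$, and use $p\zeta^{p-1}(z_a-\zeta)\le z_a^p$ when $z_a\ge\zeta$.

(b) Put $y=1-1/c$. For the first claim we may assume $1<c<\rho$. Then $0<y<D$ and

$$\chi'(c)(\rho-c)\le\rho\,p\,y^{p-1}\frac{D-y}{1-y}.$$

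If $y\le\gamma D$, use $py^{p-1}(D-y)\le D^p$ and $1-y\ge1-\gamma D$. If $y>\gamma D$, the fraction, being non-increasing in $y$, is at most $(D/p)/(1-\gamma D)$. In both cases we obtain $\rho Q$.

For the second claim, $y\ge\gamma D$ and $c-\rho\ge c-1=y/(1-y)$. Therefore $\chi'(c)(c-\rho)\ge py^p/(1-y)\ge p\gamma^pQ\ge pQ/4$.

(c) Since $\rho\ge x$, integration gives $\varphi(\rho)=(z_a)_+^p$. By convexity, $\chi(\rho)\le\chi'(\rho)(\rho-1)=p(-z_a)_+^p\rho$. □

### ONE STAGE OF THE PROCESS

From now on let $\Lambda=2K/x$, fix an integer $p\ge\max(\Lambda B,16/x,q)$, and take $\Psi$ from Lemma 2.3. We smooth $\Psi$ at the scale $\sigma=\theta\eta$, where $\theta\ge1$ will be chosen later:

$$\bar\Psi(v)=E\,\Psi(v+\xi),\qquad \xi\text{ uniform on }[-\sigma,\sigma]^K .$$

Until $\theta$ is chosen, $C$ denotes constants depending only on $x$ and $p$. They may change from line to line.

The partial derivatives of $\bar\Psi$ are $x_j\bar\psi_j(v)$, where $\bar\psi_j(v)=E\psi_j(v+\xi)$. The cubes centred at $v$ and $v+\Delta$ have a symmetric difference of relative volume at most $K|\Delta|/\sigma$. By (3), $\bar\psi_j$ therefore changes by at most $C(|\Delta|/\sigma)(|v|+|\Delta|+\sigma)^p$ between these points. Integrating along the segment gives

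$$\bar\Psi(v+\Delta)-\bar\Psi(v)\le\sum_jx_j\bar\psi_j(v)\Delta_j+\frac C\sigma|\Delta|^2(|v|+|\Delta|+\sigma)^p.\tag{10}$$

Let $I(t)$ be the set of bees whose coins show heads at stage $t$, and let $Z(t)\le1$ be its weight. The $Z(t)$ are independent and identically distributed. Conditionally on one bee's toss and choice, $Z(t)$ is stochastically at most $\mu$ plus an unconditioned copy of itself. Hence $EZ(t)^{k+1}\le\epsilon E(\mu+Z(t))^k$. By induction on $k\ge0$ there are constants $C_k$ with

$$E(\mu+Z(t))^k\le C_k\eta^k,\qquad EZ(t)^{k+1}\le C_k\,\epsilon\,\eta^k.\tag{11}$$

Let $w(t)$ be the overload vector that would result if every bee visited its home $h_i(t)$. Let $E_t$ denote expectation given stages $1,\dots,t$. For a fixed $t$ we abbreviate

$$z=z(t),\quad z'=z(t+1),\quad w=w(t+1),\quad Z=Z(t),\quad Z'=Z(t+1),$$

and also $a_i=a_i(t)$ and $\zeta_i=\zeta(c_i(t+1))$. The quantities $U,D,Q$ refer to $z$. Only samplers are away from home or change home, so

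$$|w-z|\le Z/x,\qquad|z'-w|\le Z'/x,\qquad|w(t+2)-w|\le Z'/x.\tag{12}$$

Call bee $i$ *choosy* if $\zeta_i\le-\gamma D$, and *willing* otherwise. Finally put

$$\lambda_i=p(\zeta_i)_+^{p-1}(\zeta_i-z_{a_i})_+,\qquad R=|z|+\sigma+Z,\qquad\mathcal E=(\sigma+Z)R^{p-1}+R^p/\theta .$$

LEMMA 2.5. *We have*

$$E_t\bar\Psi(w(t+2))-\bar\Psi(w)\le\frac1\Lambda\sum_i\mu_i\epsilon_i\Big[\lambda_i-2(z_{a_i})_+^p\mathbf 1\{i\text{ willing}\}\Big]+C\epsilon\,\mathcal E .$$

*Proof.* Apply (10) with $v=w$ and $\Delta=w(t+2)-w$. By (11), (12) and $R\ge\eta$, its last term has conditional expectation at most $C\epsilon\eta R^p/\sigma=C\epsilon R^p/\theta$. The linear term is a sum over the bees that change home. A move of bee $i$ from $h$ to $j$ contributes $\mu_i(\bar\psi_j-\bar\psi_h)$, with $\bar\psi$ evaluated at $w$.

For $i\in I(t)$ the expected contribution is at most $C\mu_i\epsilon R^p$, while the bracket in the lemma is at least $-2R^p$. These bees thus cause a total error of at most $C\epsilon ZR^p$. This is at most $C\epsilon\mathcal E$, because $ZR\le C(\sigma+Z)$.

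Now let $i\notin I(t)$. Its home is $h=a_i$, and it samples each $j\ne h$ with probability $\epsilon_i/(K-1)$. Put

$$\omega=(\sigma+Z+Z')(R+Z')^{p-1}.$$

The points $w+\xi$, $z$ and $z'$ are within $C(\sigma+Z+Z')$ of each other and have norm at most $C(R+Z')$. Averaging (3) and (4) over $\xi$ therefore gives, for every outcome of stage $t+1$,

$$\bar\psi_j-\bar\psi_h\le\frac p\Lambda(z'_j)_+^{p-1}(z'_j-z_h)_++C\omega,\tag{13}$$

$$\bar\psi_h\ge x(z_h)_+^p-C\omega,\qquad\bar\psi_{j^*}\le C\omega,\tag{14}$$

where $j^*$ is a patch with $z_{j^*}=-D$. The bee moves to $j$ only if $z'_j<\zeta_i$. By (13), whichever patch it samples, its contribution is at most $\mu_i(\lambda_i/\Lambda+C\omega)$.

Suppose in addition that the bee is willing and that $z_h>0$. Then $j^*\ne h$. We claim that sampling $j^*$ contributes at most $\mu_i(-xz_h^p+C\omega)$. If $(Z+Z')/x\le D/p$, then $z'_{j^*}\le-\gamma D<\zeta_i$, so the bee moves and (14) proves the claim. Otherwise (8) gives $|z|\le C(Z+Z')$, so that $z_h^p\le C\omega$. The claim then holds because the contribution is at most $\mu_i\bar\psi_{j^*}$.

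By (11) and $\eta\le\sigma\le R$, the conditional expectation of $\omega$, given also that bee $i$ samples $j$, is at most $C(\sigma+Z)R^{p-1}$. Sum over $j$ and $i$, and use $x/(K-1)\ge2/\Lambda$. □

*Proof of Theorem 2.2.* Write $\epsilon_0=\epsilon/\nu$ and $G=\varphi+\chi$, and put

$$\kappa=\frac{x^{p+1}}{4\Lambda p},\qquad\kappa'=\frac{\kappa x^p}{2(p+1)},\qquad\Gamma(t)=\sum_i\mu_i\ell_iG(c_i(t)).$$

We use the non-negative function

$$V(t)=\bar\Psi(w(t+1))+\frac1\Lambda\sum_i\mu_i\epsilon_i\ell_i\varphi(c_i(t))+\kappa\epsilon_0\sum_i\mu_i\ell_i\chi(c_i(t))+\kappa'\epsilon_0\Gamma(t),$$

and bound $E_tV(t+1)-V(t)$ term by term. Choose a patch with overload $U$ at stage $t$. Let $f$ and $\bar f$ be the weights of its choosy and its willing visitors. Since $U\ge0$, we have $f+\bar f\ge x$.

*The first two terms.* Combine Lemma 2.5 with (7) and Lemma 2.4(a). The $\lambda_i$ cancel. Every bee with $\zeta_i>0$ is willing, so these terms contribute at most

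$$-\frac1\Lambda\sum_{i\text{ willing}}\mu_i\epsilon_i(z_{a_i})_+^p+C\epsilon\mathcal E\;\le\;-\frac{\epsilon_0\bar f\,U^p}{\Lambda}+C\epsilon\mathcal E .$$

*The third term.* By (7), Lemma 2.4(b) and (2), it contributes at most $\kappa\epsilon_0Q(1-pf/4)$. If $f\ge x/2$, this is at most $-\kappa\epsilon_0Q$, because $p\ge16/x$. Otherwise $\bar f\ge x/2$, and $U^p\ge x^pD^p\ge x^pQ/p$ gives $\bar fU^p/\Lambda\ge2\kappa Q$. In either case the first three terms together contribute at most

$$-\kappa\epsilon_0Q+C\epsilon\mathcal E\le-\kappa x^p\epsilon_0|z|^p+C\epsilon\mathcal E .$$

*The fourth term.* By (1) and convexity,

$$\ell_i\big[G(c_i(t+1))-G(c_i(t))\big]\le\alpha_iG(\rho_i(t))-\alpha_iG(c_i(t)).$$

Since $\ell_i/L\le\alpha_i\le1$, Lemma 2.4(c) and (2) give $\Gamma(t+1)-\Gamma(t)\le(p+1)|z|^p-\Gamma(t)/L$. Altogether,

$$E_tV(t+1)-V(t)\le-\tfrac12\kappa x^p\epsilon_0|z|^p-\kappa'\epsilon_0\Gamma(t)/L+C\epsilon\mathcal E .$$

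*Choice of $\theta$.* Distinguishing whether or not $\sigma+Z\le R/\theta$, we find $(\sigma+Z)R^{p-1}\le R^p/\theta+\theta^{p-1}(\sigma+Z)^p$. Hence

$$\mathcal E\le2^{p+1}|z|^p/\theta+(2^{p+1}+\theta^{p-1})\,\theta^p(\eta+Z)^p.$$

Choose $\theta$ so large that $2^{p+1}C/\theta\le\kappa x^p/(4\nu)$. From here on, constants may also depend on $\nu$. For some constant $\beta>0$ we obtain

$$E_tV(t+1)-V(t)\le-\beta\epsilon\big(|z(t)|^p+\Gamma(t)/L\big)+C\epsilon(\eta+Z(t))^p.\tag{15}$$

*Part (a).* For a given population and initial state, payoffs and critical levels are bounded, and so is $V$. The averages of the bounded martingale differences $V(t+1)-E_tV(t+1)$ therefore tend to 0 almost surely. Sum (15) over $t$ and apply the strong law of large numbers to $(\eta+Z(t))^p$, whose mean is at most $C\eta^p$ by (11). This proves (a) with exponent $p$, and hence with exponent $q\le p$.

*Part (b).* Since $|w|+\sigma$ is bounded by a constant, Lemma 2.3 and (12) give

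$$V(t)\le C\big(|z(t)|^p+(\eta+Z(t))^p+\epsilon\Gamma(t)\big).$$

As $1/\tau\le\min(\epsilon,1/L)$, inequality (15) yields

$$EV(t+1)\le\Big(1-\frac1{C\tau}\Big)EV(t)+C\epsilon\eta^p .$$

Also $V(1)\le C+C\epsilon L(1+\bar c)\le C\epsilon\tau(1+\bar c)$. It follows that

$$EV(t)\le C\epsilon\tau\big(\eta^p+(1+\bar c)e^{-t/(C\tau)}\big).$$

Summing (15) over $T$ stages and using $V\ge0$ gives

$$\beta\epsilon\sum_{u=t}^{t+T-1}E|z(u)|^p\le EV(t)+C\epsilon T\eta^p .$$

Divide by $\beta\epsilon T$, use $T\ge\tau$, and take $p$-th roots. This proves (b) with exponent $p$, and hence with exponent $q$. □

We remark that (b) also gives a bound for a single stage. Taking $T=\lceil\tau\rceil$ shows that $(E|z(t)|^q)^{1/q}$ is at most $(2\tau)^{1/q}$ times the right-hand side of (b), where $q$ can be chosen as large as we like.

## 3. Two Patches and Rare Sampling

The numbers $b_k$ in Lemma 2.3 grow like a tower of exponentials, so the constant in Theorem 2.2 is of no numerical use. With two patches, as in the original model, no pooling is needed and the constant is polynomial.

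THEOREM 3.1. *There is an absolute constant $C$ such that for $K=2$ and $j=1,2$, with probability 1,*

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T|m_j(t)-x_j|\le\frac{C\nu}{x^4}\,\eta .$$

*Proof.* We keep the notation of Section 2, but now take $\Psi(v)=\frac12(x_1v_1^2+x_2v_2^2)$ and $\chi(c)=(c-1)_+$, with $\chi'(1)=0$. Define the convex function $\varphi$ by $\varphi(1)=0$ and $\varphi'(c)=-(1+\zeta(c))^2\mathbf 1\{c<1\}$. Let

$$V(t)=\Psi(w(t+1))+\sum_i\mu_i\ell_i\Big[\epsilon_i\varphi(c_i(t))+\frac{x\epsilon_0}2\chi(c_i(t))\Big].$$

In this proof a bee is called willing if $\zeta_i>-D/2$, and $f,\bar f$ are defined accordingly.

A move from $h$ to $j$ contributes $\mu_i(w_j-w_h)$ to the linear part of the increment of $\Psi$. The quadratic part has expectation at most $\epsilon\eta/x^2$. Replacing $w$ by $z$ costs at most $2\epsilon Z/x$ in expectation. By (7) and (9), the bees in $I(t)$ contribute at most $3\epsilon Z/x$ through $\Psi$ and $\varphi$.

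For any other bee, let $h$ be its home and $j$ the other patch. Its contribution through $\Psi$ and $\varphi$ is at most $\mu_i\epsilon_i$ times the expectation, given that it samples, of

$$J=\mathbf 1\{z'_j<\zeta_i\}(z_j-z_h)+\mathbf 1\{\zeta_i>0\}(z_h-\zeta_i).$$

Put $d=(Z+Z')/x$, so that $|z'-z|\le d$. We claim that

$$J\le-D\,\mathbf 1\{z_h>0,\ i\text{ willing}\}+4d/x.\tag{16}$$

First let $z_h\le0$. If the bee does not move, then $J\le0$. If it moves and $\zeta_i>0$, then $J=z_j-\zeta_i<d$. If it moves and $\zeta_i\le0$, then $U=z_j<d$, and $J=U+D\le2d/x$.

Next let $z_h>0$, so that $z_h=U$ and $z_j=-D$. If $D\le2d$, then $J\le U\le2d/x\le-D+4d/x$. If $D>2d$, a willing bee moves and has $J\le-D$, while any other bee has $J\le0$. This proves (16). The conditional expectation of $d$ is at most $(\eta+Z)/x$.

For the terms with $\chi$, write $c_i=c_i(t+1)$ and $\rho_i=\rho_i(t)$. Since $\sum_i\mu_i(\rho_i-1)\le0$,

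$$\sum_{c_i>1}\mu_i(\rho_i-c_i)\le\sum_{c_i\le1}\mu_i(1-\rho_i)-\sum_i\mu_i(c_i-1)_+\le\frac{\bar fD}x-\frac{fD}2 .$$

For the last step, note that a bee with $c_i\le1$ and $\rho_i<1$ is a willing visitor of the overloaded patch, and has $1-\rho_i\le U\le D/x$. A bee that is not willing has $c_i-1\ge D/2$.

Adding the contributions and using $f+\bar f\ge x$, we obtain

$$E_tV(t+1)-V(t)\le-\tfrac14x^2\epsilon_0D+C\epsilon(\eta+Z)/x^2$$

with $C$ absolute. Since $|m_j-x_j|\le D$, the result follows as in Theorem 2.2(a). □

The next theorem shows that the order of the error in Theorems 2.2 and 3.1 cannot be reduced.

THEOREM 3.2. *Take two equal patches and an odd number $n$ of bees of equal weight, with $\alpha_i=0$ and $\epsilon_i=\epsilon\le1/64$. There is an absolute constant $\beta>0$ such that, for every $t$,*

$$\sum_{u=t}^{t+2}E|z(u)|\ge\beta(\epsilon+1/n).$$

*Proof.* Let patch 1 have $n/2+N(u)$ visitors at stage $u$, and let it be home to $n/2+H(u)$ bees. Then $|z(u)|=2|N(u)|/n\ge1/n$. It therefore suffices to bound $\sum_{u=t}^{t+2}E|N(u)|$ below by a multiple of $n\epsilon$ when $n\epsilon$ exceeds a large absolute constant.

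If $P(|N(t)|>n/8)\ge1/4$, we are done. Otherwise, by Markov's inequality, the event that $|N(t)|\le n/8$ and $|I(t)|\le n/8$ has probability at least $1/2$. Condition on a history in this event. Each patch is then home to at least $n/4$ bees outside $I(t)$. Let $X_1$ and $X_2$ count those of them that sample at stage $t+1$.

The critical level of such a bee is its last payoff. Put $S=N(t)+N(t+1)$. The $X_1$ samplers from patch 1 move exactly when $S>0$, and the $X_2$ samplers from patch 2 move exactly when $S<0$. Hence

$$|H(t+2)-H(t+1)|\ge\min(X_1,X_2)\mathbf 1\{S\ne0\}-|I(t)\cap I(t+1)| .$$

Given all the other coins, $S=0$ prescribes the value of the binomial variable $X_1$. This has probability $O((n\epsilon)^{-1/2})$. Together with Chebyshev's inequality, it follows that the first term on the right is at least $n\epsilon/8$ with conditional probability at least $1/2$. So, unconditionally,

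$$E|H(t+2)-H(t+1)|\ge n\epsilon/32-n\epsilon^2\ge n\epsilon/64 .$$

Finally, $E_{u-1}N(u)=(1-2\epsilon)H(u)$ gives $E|N(u)|\ge(1-2\epsilon)E|H(u)|$. Apply this with $u=t+1$ and $u=t+2$. □

### THE EXACT IFD

For completeness we recover the conclusion of Thuijsman *et al.* as a limiting case. Let all weights be equal. Call a distribution an *exact IFD* if no single bee would gain by changing patch. Give patch $j$ the *places* $(j,k)$, $k=1,\dots,n$, with values $nx_j/k$. Let $v^*$ be the $n$-th largest of the $nK$ values, counted with multiplicity. Choose $\delta\in(0,1]$ such that every value different from $v^*$ is at distance at least $\delta$ from it.

THEOREM 3.3. *For equal weights, the expected fraction of the first $T$ stages at which the visits do not form an exact IFD has upper limit at most $Cn\epsilon L\ln(4n/\delta)$, where $C$ depends only on $x$ and $\nu$.*

*Proof.* We may assume $n\epsilon\le1/2$. Let the bees whose home is $j$ occupy the first places of $j$. Divide the places into three classes, according as their value is below, equal to or above $v^*$. Let $M$ count the occupied places below $v^*$ together with the vacant places above $v^*$. If $M=0$, the homes form an exact IFD.

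From some stage on, all critical levels are at most $n+1$. Put $u=\lceil L\ln(4n/\delta)\rceil$, and call a stage *quiet* if nobody sampled in the preceding $u$ stages. At a late quiet stage, each critical level is within $\delta/2$ of the value of the last occupied place at the bee's home. A lone sampler therefore accepts a place of a better class and rejects one of a worse class. In particular it does not increase $M$.

If $M>0$, the best vacant place is of a better class than the worst occupied place. The latter lies in the most overloaded patch, which is home to at least $xn$ bees, and the former lies in another patch. So at a late quiet stage with $M>0$, the number $M$ decreases with probability at least $xn\epsilon/(2K\nu)$.

Each move changes $M$ by at most 2. The expected increase per stage, caused by stages that are not quiet or have several samplers, is thus at most $2(u+1)(n\epsilon)^2$. Since $M$ is bounded, the long-run expected fraction of quiet stages with $M>0$ is at most $C(u+1)n\epsilon$. The probability that a stage is not quiet, or has a sampler, is at most $(u+1)n\epsilon$. At all remaining stages the visits form an exact IFD. □

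## 4. Discussion and Related Literature

### THE MATCHING LAW

Thuijsman *et al.* (1995) wanted one strategy to account for both the matching behavior of a lone bee and the IFD in a population. Their matching result has an error of order $\epsilon$. Their assumption that bees move one at a time, however, requires $n\epsilon$ to be small, so the sampling factor has to shrink as the population grows. Theorem 2.2 removes this requirement. One small value of $\epsilon$ gives approximate matching in isolation and, on average over time, an approximate IFD in all large populations of equal consumers. The theorem also covers their extension to different consumption potentials, with the weight of the largest consumer in place of $1/n$.

### LEARNING RULES

The closest later results concern payoff-based learning with rare experiments. In the simple experimentation dynamics of Marden *et al.* (2009), a player adopts a trial action if it beats a baseline payoff. In weakly acyclic games, a Nash equilibrium is then played with high probability when experiments are sufficiently rare. Pradelski & Young (2012) obtain equilibrium selection with a related rule. Chasparis *et al.* (2013) use aspiration levels with fading memory, updated essentially as in (1). These analyses fix the game and let the experimentation rate tend to zero. Theorem 3.3 is a quantitative statement of that type, and its method is the usual one. Theorem 2.2 concerns a narrower class of games, but it also holds when many players experiment at every stage and their memories never catch up.

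For congestion games with bandit feedback, Cui *et al.* (2022) and Dadi *et al.* (2024) give algorithms with guarantees polynomial in the number of players. Their players update mixed strategies with tuned parameters. A bee in our model stores one patch and one number.

### LOAD BALANCING

Under assumptions (iii) and (iv), ε-sampling is the randomized local search of Goldberg (2004). Berenbrink *et al.* (2017) found its balancing time for identical resources. Simultaneous moves are treated by Berenbrink *et al.* (2007), Ackermann *et al.* (2008) and Adolphs & Berenbrink (2011). In those protocols a user compares current loads, and moves with a probability that is scaled down with the gain in order to prevent overshooting. With these means they obtain a far better dependence on the number of resources than we do, and in several cases an exact equilibrium. The bees have neither device, and Theorem 3.2 shows that they can overshoot.

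Fischer & Vöcking (2005) study a continuum of users acting on old information. They show that this can cause oscillation, and they obtain convergence when switching is smooth and slow relative to the age of the information. For discounted averages of a bee's own payoffs, Theorem 2.2 needs no such condition. The length of memory enters our bound on the time, but not our bound on the long-run error.

### POTENTIAL FUNCTIONS

Potentials for congestion games go back to Rosenthal (1973). Splitting the effect of simultaneous moves into a linear gain and an error, as in (10), is standard; see Ackermann *et al.* (2008). Adding functions of internal states to a potential is in the spirit of the passivity approach of Fox & Shamma (2013). The ingredients that appear to be new are the pooled potential of Lemma 2.3 and its combination with (7), which allows all memory factors to be treated at once.

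Our results rely on deterministic sharing of the nectar, and the constants depend on the ratio $\nu$ of the sampling factors. We do not know whether the constant in Theorem 2.2 can be made polynomial in $1/x$ for three or more patches. Nor do we know whether the bound $C\eta$ holds in expectation at every late stage, without averaging over time.
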